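\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,esint}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X_\nu}
\newcommand{\Res}{\mathcal R}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Ham}{\mathscr H}
\newcommand{\Dr}{\mathscr N}
\newcommand{\Pot}{\mathscr P}
\newcommand{\Gen}{\mathcal G}
\newcommand{\Cyl}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Clipped Residual Methods for Fully Nonlinear Parabolic Equations:\\
Mean-Square Stability without Smallness or Output Regularity Bounds}
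\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a general fully nonlinear parabolic equation, a small mean-square
residual does not imply a small error. We show that one change in the loss
repairs this: write the equation as the heat operator plus a driver, and clip
the driver to $[-K,K]$. We treat bounded Lipschitz data and Lipschitz
Hamiltonians satisfying the usual structure condition for comparison, which
include degenerate Isaacs and first-order equations. Under Brownian sampling
from any initial law, every trial function with clipped population loss $\Loss$
is within $C(K^{-1}+K^{1-2/q}\Loss^{1/q}+\Loss^{1/2})$ of the viscosity
solution, in $L^2$ of the sampling law. Here $q\ge d+2$ and $q>2\Lambda$, where
$d$ is the dimension and $\Lambda$ is the upper ellipticity bound. Neither
threshold can be lowered. For uniformly parabolic equations, a power of the
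loss also controls the gradient and Hessian errors relative to the clipped
solution. If moreover the solution is regular, the Hamiltonian is $C^1$ in the
Hessian near it, $K$ is large and the initial log-density is Lipschitz, then the
loss is equivalent to the squared second-order Sobolev error, without a Cordes
condition. The error bounds extend to the quadratic stochastic residual of Zhao
and Long, at grid points and with no output regularity budget. This gives a
neural least-squares method whose population near-minimizers converge to the
viscosity solution. The constants depend on $d$.
\end{abstract}

\noindent\textbf{Key words.} stochastic residual methods, fully nonlinear
parabolic equations, viscosity solutions, Isaacs equations, a posteriori
error bounds, physics-informed neural networks

\smallskip
\noindent\textbf{MSC codes.} 65M12, 65M15, 65M75, 35K55, 35D40

\section{Introduction}
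Stochastic control problems and differential games lead to parabolic equations
that are nonlinear in the Hessian. These equations are often degenerate, and
their solutions are then understood in the viscosity sense \cite{CIL}. Monotone
schemes converge to such solutions \cite{BS,FTW}. Neural solvers instead
minimize a mean-square loss, built from the differential residual
\cite{RPK,SS} or from increments along sampled paths \cite{BEJ,PWG}. The basic
question about these solvers is whether a small loss certifies a small error.

Zhao and Long \cite{ZL} study this question for a quadratic stochastic
residual. They bound the continuous residual by the discrete loss when the
outputs obey a uniform regularity budget, and then apply the stability theory
of \cite{LZ}. That theory requires uniform ellipticity. It also requires either
a small Hessian nonlinearity or a common $C^{1+\gamma/2,2+\gamma}$ bound on all
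outputs. The main problem left open in \cite{ZL} is to control value, gradient
and Hessian errors at grid points without the budget, with Brownian sampling
proposed as the first case.

Other analyses of residual minimization have comparable restrictions. They
assume a Cordes condition \cite{SmS}, use a residual norm whose exponent grows
with the dimension \cite{GT,WLHW}, or minimize the residual of a monotone scheme
\cite{BET}. The closest recent work is that of Nakano \cite{Nak}. It bounds the
distance to the viscosity solution of a possibly degenerate Bellman equation by
an empirical $L^2$ loss. The trial functions there obey a norm constraint that
controls three derivatives, and the convergence theorems assume a classical
solution. Some restriction is needed for the standard loss, because the residual
can vanish at a wrong solution \cite{ETO}; see also \cite{Jim} and
Proposition~\ref{prop:failure}.

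We keep the mean-square norm and Brownian sampling, and change the residual
only where the driver exceeds a level $K$ in absolute value.
Sections~\ref{sec:setting} and~\ref{sec:methods} define the clipped losses.
The results below hold under Assumption~\ref{ass:main}, which consists of
Lipschitz bounds, degenerate ellipticity and the structure condition for
comparison.

\emph{(i) Error control for viscosity solutions.}
Theorem~\ref{thm:value} bounds the value error of an arbitrary trial function by
a power of its clipped loss, plus $C/K$. It needs no convexity, nondegeneracy,
smallness or smoothness of the solution. Section~\ref{sec:sharp} shows that the
range of exponents is optimal, up to one endpoint.

\emph{(ii) Hessian control.}
For uniformly parabolic equations, Theorem~\ref{thm:hessian} controls the
distance to the clipped solution in the second-order Sobolev norm. The clipped
solution is the true one if the latter is classical with driver bounded by $K$.
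Theorem~\ref{thm:linear} makes the loss equivalent to the squared error, under
additional regularity of the solution and the Hamiltonian and for a Lipschitz
initial log-density. No bound on the trial functions is assumed in either theorem.

\emph{(iii) Grid bounds and convergence.}
Theorem~\ref{thm:grid} transfers these bounds to arbitrary layers on a time
grid. This answers the question of \cite{ZL} for the clipped quadratic residual
with Brownian sampling and the current-endpoint driver, and it does so for
nonlinearities of any size. Theorem~\ref{thm:attain} shows that tanh networks
can make the error bound tend to zero. For uniformly parabolic equations with
$C^{1,1}$ terminal data, it gives an algebraic rate in the time step.

Modifying an operator at large Hessians is an established idea in regularity
theory. Krylov and Dong used cut-off equations to approximate solutions of
nonconvex uniformly elliptic and parabolic equations by functions with bounded
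second derivatives \cite{Kcut,DK}. Krylov obtained the rate $1/K$ for
nondegenerate games \cite{Kgames}. Pimentel and Teixeira derived Sobolev
estimates from the behavior of an operator at infinity \cite{PT}. Filtered
schemes \cite{FO} clip the difference between two discretizations. For convex
first-order equations, an integral residual is known to suffice among uniformly
semiconcave functions \cite{LT}.

What is new here is that clipping gives \emph{stability with respect to $L^2$
residuals on the whole trial space}. The proof has two steps. First, one heat
solve moves a trial function by at most a constant times the square root of its
loss, and produces a function on which the heat operator is bounded by $K$.
Second, this bound lets us mix the degenerate linearized equation with the heat
equation, in proportion to the local residual. The mixed equation is
nondegenerate wherever the residual is nonzero, which is what Krylov's
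occupation estimate requires.

All estimates concern population losses, and their constants depend on the
dimension. We do not analyze sampling error, network size or optimization
algorithms.

\section{Problem setting and the clipped equation}\label{sec:setting}
We largely follow the notation of \cite{ZL}. Write $J^2v=(v,Dv,D^2v)$ and
$j=(z,p,\Gamma)\in\R\times\R^d\times\mathbb S^d$, with Euclidean and Frobenius
norms. For a function $F(t,x,j)$, put $F[v](t,x)=F(t,x,J^2v(t,x))$. The problem is
\begin{equation}\label{eq:pde}
 \partial_tu^\star+\Ham[u^\star]=0\quad\text{on }(0,T)\times\R^d,
 \qquad u^\star(T)=g.
\end{equation}
The parabolic distance between $(t,x)$ and $(s,y)$ is $|x-y|+|t-s|^{1/2}$.

\begin{assumption}[Structure and data]\label{ass:main}
There are constants $0\le\lambda\le\frac12\le\Lambda$ and $L\ge1$ with the
following properties.
\begin{enumerate}
\item[(a)] For every matrix $B\succeq0$,
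\[
 \lambda\tr B\le\Ham(t,x,z,p,\Gamma+B)-\Ham(t,x,z,p,\Gamma)\le\Lambda\tr B.
\]
\item[(b)] The function $g$ is $L$-Lipschitz, $|g|\le L$ and
$|\Ham(t,x,0)|\le L$. The Hamiltonian is $L$-Lipschitz in $z$ and in $p$, and
\[
 |\Ham(t,x,j)-\Ham(s,y,j)|\le L(1+|j|)\bigl(|x-y|+|t-s|^{1/2}\bigr).
\]
\item[(c)] If $\alpha>0$, $p=\alpha(x-y)$ and
\begin{equation}\label{eq:matrix}
 -3\alpha\begin{pmatrix}I&0\\0&I\end{pmatrix}\preceq
 \begin{pmatrix}\Gamma_1&0\\0&-\Gamma_2\end{pmatrix}\preceq
 3\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix},
\end{equation}
then
$\Ham(t,x,z,p,\Gamma_1)-\Ham(t,y,z,p,\Gamma_2)
\le L\alpha|x-y|^2+L(1+|z|)|x-y|$.
\end{enumerate}
\end{assumption}

The value $\lambda=0$ is allowed. The conditions on $\Ham$ hold for every Isaacs
Hamiltonian
\[
 \inf_{k}\sup_{l}\bigl\{\tfrac12\sigma_{kl}\sigma_{kl}^\top:\Gamma
       +b_{kl}\cdot p+c_{kl}z+f_{kl}\bigr\}
\]
whose coefficients are uniformly bounded and uniformly Lipschitz in the
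parabolic distance. The matrices $\sigma_{kl}$ may be singular or zero.
Comparison and Perron's method \cite{CIL} give a unique bounded continuous
viscosity solution $u^\star$ of \eqref{eq:pde}. It satisfies
$|u^\star|\le M:=(L+1)e^{LT}$.

Assumption~\ref{ass:main} is in force throughout. Constants $C,c>0$ depend only on
$d,T,\Lambda,L$, on the exponent $q$ introduced below, and on $\lambda$ when
$\lambda>0$ is assumed. They do not depend on $K$, the time step, the initial law
or the trial function.

The sampling process is $X_t=X_0+W_t$, where $W$ is a Brownian motion independent
of $X_0$. The law $\mu_0$ of $X_0$ is arbitrary. Let $(\mathcal F_t)$ be the
filtration of $X$, $\mu_t$ the law of $X_t$, and $\nu(dt,dx)=dt\,\mu_t(dx)$. The
heat semigroup is $P_s$, and $\Gen=\partial_t+\frac12\Delta$. A measure in a
subscript denotes its $L^2$ norm. The trial space $\X$ contains all functions
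whose weak derivatives satisfy
\[
 \norm v_{\X}^2=\norm{\partial_tv}_\nu^2+\norm{J^2v}_\nu^2<\infty .
\]

\subsection{Linear estimates}
Define the heat potential
\[
 \Pot(f,\tau)(t)=P_{T-t}\tau+\int_t^TP_{s-t}f(s)\,ds.
\]
The next lemma is the Brownian case of \cite[Theorem~3.6 and Corollary~4.8]{LZ}.
Appendix~\ref{app:linear} includes a proof.

\begin{lemma}\label{lem:linear}
If $f\in L^2(\nu)$ and $\tau\in H^1(\mu_T)$, then $\zeta=\Pot(f,\tau)$ satisfies
$\Gen\zeta=-f$ and
\begin{equation}\label{eq:linear}
 \sup_{0\le t\le T}\norm{\zeta(t)}_{\mu_t}+\norm\zeta_{\X}
 \le C\bigl(\norm f_\nu+\norm\tau_{H^1(\mu_T)}\bigr).
\end{equation}
Conversely, each $v\in\X$ has a terminal trace with
$\norm{v(T)}_{H^1(\mu_T)}\le C\norm v_{\X}$, and $v=\Pot(-\Gen v,v(T))$.
\end{lemma}

The last formula specifies $v(t)\in L^2(\mu_t)$ for every $t\in[0,T]$.
We also use the class
\[
 \mathcal B=\{\Pot(n,0):\ |n|\le1\},
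\]
whose members are extended by zero for $t>T$. Put
$\Cyl_r(t,x)=[t,t+r^2)\times B_r(x)$; the base point is omitted when it is fixed.
By standard heat estimates \cite{Klect}, the members of $\mathcal B$ are uniformly
bounded and uniformly Lipschitz in the parabolic distance. For each $m<\infty$,
they are also uniformly bounded in $W^{1,2}_m(\Cyl_1(t,x))$ for $t\ge0$ and
$x\in\R^d$.

\subsection{Clipped PINN formulation}
For $K\ge1$, define the driver and its clipped version by
\[
 \Dr=\Ham-\tfrac12\tr\Gamma,\qquad
 \Dr_K=\max\{-K,\min\{K,\Dr\}\},\qquad
 \Ham_K=\tfrac12\tr\Gamma+\Dr_K.
\]
The clipped residual and the physics-informed (PINN) loss are
\begin{equation}\label{eq:loss}
 \Res_K(v)=\Gen v+\Dr_K[v],\qquad
 \Loss_K(v)=\norm{\Res_K(v)}_\nu^2+\norm{v(T)-g}_{H^1(\mu_T)}^2.
\end{equation}
The term $\Gen v$ is not clipped. We write $K=\infty$ for the unclipped
quantities, which are those of \cite{ZL} up to constant weights. Otherwise $K$ is
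finite.

The function $\Ham_K$ is the median of $\Ham$ and $\frac12\tr\Gamma\pm K$. An
increment of a median lies between the smallest and the largest increment of its
arguments, and \eqref{eq:matrix} implies $\Gamma_1\preceq\Gamma_2$. Hence $\Ham_K$
satisfies Assumption~\ref{ass:main} with the same constants. Let $u_K$ be the
bounded continuous viscosity solution of \eqref{eq:pde} with $\Ham_K$ in place of
$\Ham$.

\begin{proposition}\label{prop:clipped}
For every $K\ge1$, we have $u_K=\Pot(\Dr_K[u_K],g)\in\X$ and
\begin{equation}\label{eq:bias}
 \sup|u_K-u^\star|\le C/K.
\end{equation}
If $u^\star$ is a classical solution with $|\Gen u^\star|\le K$, then $u_K=u^\star$.
\end{proposition}

The proof is in Appendix~\ref{app:clipped}. Since $\Loss_K(u_K)=0$, the Lipschitz
bound on $\Ham_K$ and the trace estimate give
\begin{equation}\label{eq:efficiency}
 \Loss_K(v)\le C\norm{v-u_K}_{\X}^2,\qquad v\in\X.
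\end{equation}

\subsection{Estimates from regularity theory}\label{sec:tools}
We use three published results.

\emph{(i) Krylov's occupation estimate} \cite{K86}, \cite[Lemma~4.1]{K20}.
Let $dY_s=b_s\,ds+\sqrt{2a_s}\,dB_s$, where $B$ is a Brownian motion, the
coefficients are progressively measurable, $0\preceq a_s\preceq\Lambda I$ and
$|b_s|\le L$. For $S\le T$ and Borel $\phi\ge0$,
\begin{equation}\label{eq:krylov}
 \E\int_0^S(\det a_s)^{1/(d+1)}\phi(s,Y_s)\,ds
 \le CS^{d/(2d+2)}\norm\phi_{L^{d+1}(\R^{d+1})}.
\end{equation}
No lower bound on $a_s$ is required.

\emph{(ii) The parabolic form of Lin's estimate} \cite{Lin,DKL}.
Let $\lambda>0$. There is $\gamma_0\in(0,1]$, depending on $d,\lambda,\Lambda$, with
the following property. If $a$ is measurable,
$\lambda I\preceq a\preceq\Lambda I$ and $\phi\in W^{1,2}_{d+1}(\Cyl_{2r})$, then
\begin{equation}\label{eq:lin}
 \Bigl(\fint_{\Cyl_r}|D^2\phi|^{\gamma_0}\Bigr)^{1/\gamma_0}
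 \le Cr^{-2}\sup_{\Cyl_{2r}}|\phi|
   +C\Bigl(\fint_{\Cyl_{2r}}|\partial_t\phi+a:D^2\phi|^{d+1}\Bigr)^{1/(d+1)}.
\end{equation}
Averages are taken with respect to Lebesgue measure. In particular, suppose that
on a fixed cylinder $\phi_k\to0$ uniformly and
$\partial_t\phi_k+a_k:D^2\phi_k\to0$ in $L^{d+1}$, with each $a_k$ as above. Then
$D^2\phi_k\to0$ in measure on that cylinder.

\emph{(iii) The parabolic form of Savin's theorem} \cite{Sav},
\cite[Theorem~1.1]{Wang}.
Let $G:\mathbb S^d\to\R$ be uniformly elliptic with $G(0)=0$, and let its derivative
exist and be uniformly continuous near $0$. For each $\eta>0$ there is
$\sigma_0>0$ such that every viscosity solution of
$\partial_t\phi+G(D^2\phi)=0$ in $\Cyl_2$ with $|\phi|\le\sigma_0$ satisfies
$|D^2\phi|\le\eta/2$ in $\Cyl_1$. The number $\sigma_0$ depends only on $\eta$, $d$,
the ellipticity constants, the neighborhood of $0$ and the modulus of continuity.

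We also use the fact that a function lying in $W^{1,2}_{m,\mathrm{loc}}$ for all
$m<\infty$ is a viscosity solution exactly when it solves the equation almost
everywhere; see \cite{CKS}.

\section{Clipped stochastic residual methods}\label{sec:methods}
\subsection{Stochastic residuals and losses}
Let $t_i=ih$, where $h=T/N\le1$ and $N\ge2$. Put $X_i=X_{t_i}$,
$\Delta W_i=X_{i+1}-X_i$ and $\norm\cdot_i=\norm\cdot_{\mu_{t_i}}$. An \emph{output}
is a family $V=(V_0,\dots,V_N)$ with $V_N\in H^1(\mu_T)$ and with $V_i\in C^2(\R^d)$,
$\norm{J^2V_i}_i<\infty$ for $i<N$. These conditions only make the loss finite.
No bound on the norms is assumed.

We insert $\Ham_K$ into the current-endpoint quadratic residual of \cite{ZL}:
\begin{equation}\label{eq:Z}
\begin{aligned}
 Z_i={}&V_{i+1}(X_{i+1})-V_i(X_i)-DV_i(X_i)\cdot\Delta W_i\\
      &-\tfrac12D^2V_i(X_i):\Delta W_i\Delta W_i^\top
       +h\Ham_K(t_i,X_i,J^2V_i(X_i)).
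\end{aligned}
\end{equation}
The discrete loss is
\[
 \Loss_{K,h}(V)=\frac1h\sum_{i<N}\E|Z_i|^2+\norm{V_N-g}_{H^1(\mu_T)}^2.
\]
For a space--time function $v$, we write $\Loss_{K,h}(v)$ for the loss of its slices
$v(t_i)$. Global training minimizes this quantity over a network class. Our bounds
do not depend on how $V$ was found, so they also certify backward-regression
outputs through the sum of their full local losses.

Suppose that $J^2v$ is bounded by $B\ge1$ and $B$-Lipschitz in the parabolic
distance, and that $\partial_tv$ is bounded and $B$-Lipschitz in $x$. Write
$v(t_{i+1},X_{i+1})-v(t_i,X_{i+1})$ as a time integral, and expand $v(t_i,\cdot)$
to second order at $X_i$. The $L^2$ distance between $Z_i$ and
$\int_{t_i}^{t_{i+1}}\Res_K(v)(s,X_s)\,ds$ is then at most $CBh^{3/2}$. Therefore
\begin{equation}\label{eq:consistency}
 \Loss_{K,h}(v)\le2\Loss_K(v)+CB^2h,\qquad 1\le K\le\infty.
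\end{equation}

\subsection{Role of the clipping}
Without clipping, a trial function can hide a kink of the wrong sign in a set of
small measure. The following example smooths a classical non-viscosity solution of
the eikonal equation.

\begin{proposition}\label{prop:failure}
Let $\Ham=|p|$, $g=0$ and $\mu_0=\delta_0$, so that $u^\star=u_K=0$. For small $r>0$
there are smooth functions $v_r$ with $v_r(T)=0$ and
\[
 \Loss_\infty(v_r)\le Cr^d,\qquad \norm{v_r(T/2)}_{\mu_{T/2}}\ge c,\qquad
 |\Dr[v_r]|\le C/r.
\]
\end{proposition}
\begin{proof}
Take a smooth $\psi$ with $\psi(x)=|x|$ for $|x|\ge1$ and $0\le\psi\le1$ on $B_1$.
Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[T/4,\infty)$. For $r\le\min\{1,T/4\}$, set
\[
 v_r(t,x)=\chi\bigl(T-t-r\psi(x/r)\bigr).
\]
Then $\partial_tv_r+|Dv_r|=\chi'\cdot(|D\psi(x/r)|-1)$. This residual is bounded and
is supported in $[T/2,T]\times\overline B_r$, a set of $\nu$-measure at most $Cr^d$.
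Moreover, $v_r(T/2,x)=1$ for $|x|\le T/4$, and $|Dv_r|+|D^2v_r|\le C/r$.
\end{proof}

By \eqref{eq:consistency}, the unclipped discrete loss also tends to zero along
these functions when $h\to0$ fast enough.

\section{Population error analysis}\label{sec:analysis}
\subsection{Main results}
Fix an exponent $q$ such that
\begin{equation}\label{eq:q}
 q\ge d+2,\qquad q>2\Lambda.
\end{equation}

\emph{Continuous stability.}
The first theorem requires only Assumption~\ref{ass:main}.

\begin{theorem}[Value bound]\label{thm:value}
For every initial law, every $K\ge1$ and every $v\in\X$,
\begin{equation}\label{eq:value}
 \sup_{0\le t\le T}\norm{v(t)-u_K(t)}_{\mu_t}
 \le C\bigl[K^{1-2/q}\Loss_K(v)^{1/q}+\Loss_K(v)^{1/2}\bigr].
\end{equation}
The same bound holds for $v-u^\star$ after adding $C/K$ to the right side.
\end{theorem}

Thus $\Loss_K(v)\le K^{2-2q}$ certifies an error $O(1/K)$ relative to the viscosity
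solution. Uniform parabolicity adds control of the derivatives.

\begin{theorem}[Hessian bound]\label{thm:hessian}
Suppose $\lambda>0$. There is $\vartheta\in(0,1)$, depending only on
$d,\lambda,\Lambda,q$, such that for every initial law, $K\ge1$ and $v\in\X$,
\[
 \norm{v-u_K}_{\X}^2
 \le C\bigl[K^{2-2\vartheta}\Loss_K(v)^\vartheta+\Loss_K(v)\bigr].
\]
\end{theorem}

For regular problems the exponent can be taken equal to one. Constants $C_*$ may
also depend on $\Ham$, $u^\star$, $K$ and $\mu_0$, but not on the output or on $h$.

\begin{theorem}[Equivalence of loss and error]\label{thm:linear}
Suppose $\lambda>0$, and assume the following.
\begin{enumerate}
\item[(a)] The solution $u^\star$ is classical, $J^2u^\star$ is bounded and
uniformly continuous on $[0,T]\times\R^d$, and $K>\sup|\Gen u^\star|$.
\item[(b)] For some $\eta_0>0$, the derivative $\Ham_\Gamma$ exists and is uniformly
continuous on $\{(t,x,j):|j-J^2u^\star(t,x)|<\eta_0\}$.
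\item[(c)] The law $\mu_0$ has a positive density whose logarithm is Lipschitz.
\end{enumerate}
Then, for every $v\in\X$,
\[
 C^{-1}\Loss_K(v)\le\norm{v-u^\star}_{\X}^2\le C_*\Loss_K(v).
\]
\end{theorem}

In this setting, a minimizer of $\Loss_K$ over any subset of $\X$ is a best
approximation up to a constant factor. Condition (c) concerns only the sampling and
holds, for example, for the density proportional to $e^{-|x|}$. The dimension, the
ratio $\Lambda/\lambda$ and the size of $\Lambda$ are unrestricted.

\emph{Grid bounds.}
For an output $V$, define
\[
 \mathcal D=\Loss_{K,h}(V)+K^2h,\qquad
 \mathcal E_{K,h}(V)=K^{-1}+K^{1-2/q}\mathcal D^{1/q}+\mathcal D^{1/2}.
\]

\begin{theorem}[Stability at grid points]\label{thm:grid}
There is $h_0>0$, depending only on $d,T,\Lambda,L$, such that for every initial law,
$h\le h_0$, $K\ge1$ and every output $V$,
\begin{equation}\label{eq:grid-value}
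 \max_{0\le i\le N}\norm{V_i-u^\star(t_i)}_i\le C\,\mathcal E_{K,h}(V).
\end{equation}
Suppose also that $\lambda>0$, that $u^\star$ is classical with
$|\Gen u^\star|\le K$, and that $J^2u^\star$ is bounded and $\gamma$-H\"older in the
parabolic distance, where $0<\gamma\le1$. Then
\begin{equation}\label{eq:grid-jet}
 h\sum_{i<N}\norm{J^2V_i-J^2u^\star(t_i)}_i^2
 \le C_*\bigl(\mathcal D^\vartheta+\mathcal D+h^\gamma\bigr).
\end{equation}
Here $\vartheta$ is the exponent of Theorem~\ref{thm:hessian}. It can be replaced
by $1$ if the hypotheses of Theorem~\ref{thm:linear} hold as well.
\end{theorem}

\emph{Neural attainability.}
A \emph{network output} consists of the grid slices of a tanh network in $(t,x)$
with one hidden layer of any finite width. Let $\Loss^*_{K,h}$ be the infimum of
$\Loss_{K,h}$ over network outputs.

\begin{theorem}[Attainability and convergence]\label{thm:attain}
Fix an initial law, and let $h\le h_0$.
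\begin{enumerate}
\item[(a)] For each $K\ge1$, $\Loss^*_{K,h}\to0$ as $h\to0$. If a level $K_h\ge1$ and
a network output $V^h$ jointly minimize $\mathcal E_{K,h}(V)$ up to $o(1)$, then
$\max_i\norm{V_i^h-u^\star(t_i)}_i\to0$.
\item[(b)] Suppose that $\lambda>0$ and that $Dg$ is $L$-Lipschitz. Put
$\beta=\vartheta/(\vartheta+4)$, with $\vartheta$ from Theorem~\ref{thm:hessian}, and
take $K=h^{-\beta/(2q)}$. Every output with
$\Loss_{K,h}(V)\le\Loss^*_{K,h}+h^\beta$ satisfies
$\max_i\norm{V_i-u^\star(t_i)}_i\le Ch^{\beta/(2q)}$.
\item[(c)] Suppose that the hypotheses of Theorem~\ref{thm:linear} hold and that
$J^2u^\star$ is Lipschitz in the parabolic distance. For every output with
$\Loss_{K,h}(V)\le\Loss^*_{K,h}+h$, the left side of \eqref{eq:grid-jet} is at most
$C_*h$.
\end{enumerate}
\end{theorem}

Part (c) gives the rate $h^{1/2}$ of \cite{ZL} for value, gradient and Hessian
errors, without a small nonlinearity, a H\"older class of outputs or a budget.

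\subsection{Splitting and the value bound}
We first separate the error into a part controlled by the linear theory and a
multiple of a member of $\mathcal B$.

\begin{lemma}\label{lem:split}
For every $v\in\X$, we can write $v-u_K=\zeta+2Kw$, where $w\in\mathcal B$ solves
\begin{equation}\label{eq:linearized}
 \partial_tw+a:D^2w+b\cdot Dw+c_0w=f\quad\text{a.e.}
\end{equation}
The coefficients are Borel functions with $\lambda I\preceq a\preceq\Lambda I$ and
$|b|,|c_0|\le L$. Moreover, $|f|\le1$ and
\begin{equation}\label{eq:split}
 \sup_t\norm{\zeta(t)}_{\mu_t}^2+\norm\zeta_{\X}^2+K^2\norm f_\nu^2\le C\Loss_K(v).
\end{equation}
\end{lemma}
\begin{proof}
Set
\[
 \bar v=\Pot(\Dr_K[v],g),\qquad \zeta=v-\bar v,\qquad
 w=\frac{\bar v-u_K}{2K},\qquad f=\frac{\Res_K(\bar v)}{2K}.
\]
Lemma~\ref{lem:linear} gives $\zeta=\Pot(-\Res_K(v),v(T)-g)$ and the bounds on
$\zeta$. Since $2Kw=\Pot(\Dr_K[v]-\Dr_K[u_K],0)$, we have $w\in\mathcal B$. Also
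\[
 \Res_K(\bar v)=\Dr_K[\bar v]-\Dr_K[v],\qquad\text{so}\qquad
 |\Res_K(\bar v)|\le\min\{2K,\ C|J^2\zeta|\}.
\]
This proves both bounds on $f$.

Finally, $2Kf=2K\partial_tw+\Ham_K[\bar v]-\Ham_K[u_K]$. Change the three components
of the jet one at a time. Difference quotients in $z$ and $p$ give $c_0$ and $b$. By
Assumption~\ref{ass:main}(a), the increment caused by a Hessian difference $\Gamma$
lies between $\lambda\tr\Gamma^+-\Lambda\tr\Gamma^-$ and
$\Lambda\tr\Gamma^+-\lambda\tr\Gamma^-$. Each endpoint has the form $a':\Gamma$, where
$\lambda I\preceq a'\preceq\Lambda I$ is built from the spectral projections of
$\Gamma$. A convex combination of these two matrices gives $a$.
\end{proof}

The next proposition is the central estimate. It bounds $w$ by an expectation along
Brownian motion, although the operator in \eqref{eq:linearized} may be degenerate
and is only measurable.

\begin{proposition}\label{prop:FK}
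Let $w\in\mathcal B$ satisfy \eqref{eq:linearized} with Borel coefficients such that
$0\preceq a\preceq\Lambda I$, $|b|,|c_0|\le L$ and $|f|\le1$. Under \eqref{eq:q},
\begin{equation}\label{eq:FK}
 |w(t,x)|^q\le C\int_t^TP_{s-t}\bigl[f(s)^2\bigr](x)\,ds
 \qquad\text{for all }(t,x)\in[0,T]\times\R^d.
\end{equation}
\end{proposition}
\begin{proof}
Translate $(t,x)$ to $(0,0)$, and let $S\le T$ be the remaining horizon.

\emph{Mixing the two equations.}
Fix $0<\varepsilon<1$ and put $\theta=\max\{|f|,\varepsilon\}\le1$. Multiply
\eqref{eq:linearized} by $1-\theta$ and add $\theta\Gen w$. Since $|\Gen w|\le1$,
\[
 |\partial_tw+\tilde a:D^2w+\tilde b\cdot Dw+\tilde cw|\le2\theta,\qquad
 \tilde a=(1-\theta)a+\tfrac\theta2I,
\]
where $|\tilde b|,|\tilde c|\le L$ and
$\frac\theta2I\preceq\tilde a\preceq\Lambda I$. These coefficients are bounded, and
$\tilde a\succeq\frac\varepsilon2I$. Hence the equation
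\[
 dY_s=\tilde b(s,Y_s)\,ds+\sqrt{2\tilde a(s,Y_s)}\,dB_s,\qquad Y_0=0,
\]
has a weak solution, and It\^o's formula applies to $w$
\cite[Theorems~2.6.1 and~2.10.1]{K80}. The functions $w$ and $Dw$ are bounded and
$w(S)=0$. Therefore
\begin{equation}\label{eq:ito}
 |w(0,0)|\le2e^{LT}\,\E\int_0^S\theta(s,Y_s)\,ds.
\end{equation}

\emph{The estimate on one shell.}
Choose $\varrho>1$ with $q>2\varrho^2\Lambda$. Put $s_k=S\varrho^{-k}$ and, for
integers $k,n\ge0$,
\[
 Q_{k,n}=(s_{k+1},s_k]\times\{n\sqrt{s_k}\le|y|<(n+1)\sqrt{s_k}\},\qquad
 A_{k,n}=s_k^{-1-d/2}\int_{Q_{k,n}}\theta^2\,ds\,dy.
\]
Let $\tau$ be the first time at which $|Y|\ge n\sqrt{s_k}$, and let
$\pi_{k,n}=\mathbb P(\tau\le s_k)$. Take a finite set of unit vectors $e$ such that
$\max_ee\cdot y\ge\varrho^{-1/4}|y|$ for all $y$. Up to time $s_k$, the martingale part
of $e\cdot Y$ has quadratic variation at most $2\Lambda s_k$, and the drift
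contributes at most $L\sqrt{Ts_k}$. The exponential martingale inequality gives
\begin{equation}\label{eq:tail}
 \pi_{k,n}\le C\exp\Bigl(-\frac{(\varrho^{-1/4}n-L\sqrt T)_+^2}{4\Lambda}\Bigr)
 \le Ce^{-n^2/(4\varrho\Lambda)}.
\end{equation}
For $\delta>0$, we have $\theta\le\theta^2/\delta$ wherever $\theta>\delta$. Since
$\theta^d\le2^d\det\tilde a$, it follows that
\[
 \theta\le\delta+2(\det\tilde a)^{1/(d+1)}(\theta^2/\delta)^{1/(d+1)}.
\]
The process does not visit $Q_{k,n}$ before $\tau$. If $\pi_{k,n}>0$, apply
\eqref{eq:krylov} to $Y_{s\vee\tau}$ under the law conditioned on $\{\tau\le s_k\}$.
We obtain
\[
 m_{k,n}:=\E\int_0^S(\theta\mathbf 1_{Q_{k,n}})(s,Y_s)\,ds
 \le\pi_{k,n}s_k\bigl[\delta+C(A_{k,n}/\delta)^{1/(d+1)}\bigr].
\]
Take $\delta=A_{k,n}^{1/(d+2)}$. We also have $m_{k,n}\le\pi_{k,n}s_k$, because
$\theta\le1$. As $q\ge d+2$,
\begin{equation}\label{eq:shell}
 m_{k,n}\le C\pi_{k,n}s_k\min\{1,A_{k,n}^{1/(d+2)}\}
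 \le C\pi_{k,n}s_kA_{k,n}^{1/q}.
\end{equation}

\emph{Summation.}
Put $\Theta=\E\int_0^S\theta(s,W_s)^2\,ds$. On $Q_{k,n}$ the Brownian density is at
least $(2\pi s_k)^{-d/2}e^{-\varrho(n+1)^2/2}$. Thus
$A_{k,n}\le Cs_k^{-1}e^{\varrho(n+1)^2/2}\Theta$. Combining
\eqref{eq:ito}--\eqref{eq:shell} gives
\[
 |w(0,0)|\le C\Theta^{1/q}\sum_{k\ge0}s_k^{1-1/q}
 \sum_{n\ge0}\exp\Bigl(-\frac{n^2}{4\varrho\Lambda}+\frac{\varrho(n+1)^2}{2q}\Bigr).
\]
Both series converge, the second because $q>2\varrho^2\Lambda$. No constant depends on
$\varepsilon$, so letting $\varepsilon\downarrow0$ proves \eqref{eq:FK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Take $\zeta,w,f$ from Lemma~\ref{lem:split}. Integrating \eqref{eq:FK} against
$\mu_t$ gives
\begin{equation}\label{eq:w-value}
 \norm{w(t)}_{\mu_t}\le\norm{w(t)}_{L^q(\mu_t)}\le C\norm f_\nu^{2/q}.
\end{equation}
Now \eqref{eq:split} yields \eqref{eq:value}. The last assertion follows from
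\eqref{eq:bias}.
\end{proof}

\subsection{The Hessian bound}
Estimate \eqref{eq:lin} controls only a small power of the Hessian. This is enough
here, because $\Gen w$ is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Take $\zeta,w,f$ from Lemma~\ref{lem:split}. By \eqref{eq:linear} and
\eqref{eq:split}, it suffices to prove
\begin{equation}\label{eq:Gw}
 \norm{\Gen w}_\nu^2\le C\varepsilon^\vartheta,\qquad\varepsilon=\norm f_\nu^2.
\end{equation}
By conditioning on $X_0$, Jensen's inequality and translation, we may assume
$\mu_0=\delta_0$. The case $\varepsilon\ge1$ is trivial, and $\varepsilon=0$ forces
$w=0$. So let $0<\varepsilon<1$.

Put $F=|f|+|w|+|Dw|$, extended by zero after $T$. This function is bounded. It\^o's
formula for $w^2$ gives $\norm{Dw}_\nu^2\le2\norm w_\nu\norm{\Gen w}_\nu$. With
\eqref{eq:w-value}, we get $\norm F_\nu^2\le C\varepsilon^{1/q}$. Equation
\eqref{eq:linearized} and $|\Gen w|\le1$ imply
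\begin{equation}\label{eq:pointwise}
 |\partial_tw+a:D^2w|\le CF,\qquad
 |\Gen w|^2\le CF^2+C\min\{1,|D^2w|^{\gamma_0}\}.
\end{equation}

Define $r\in(0,1)$ by $r^{3d+13}=\varepsilon^{1/q}$, and set
\[
 \Omega=\{(t,x):\ r\le t\le T,\ |x|^2\le t\log(1/r)\}.
\]
The Gaussian tail bound gives $\nu(\Omega^c)\le Cr^{1/4}$. Cover $\Omega$, with
bounded overlap, by cylinders $\Cyl_r\subset\{t\ge r\}$ that meet $\Omega$. On each
corresponding $\Cyl_{2r}$, the logarithm of the Brownian density oscillates by at most
\[
 C\bigl(r+\sqrt{r\log(1/r)}+r\log(1/r)\bigr)\le C.
\]
The density is therefore comparable to a constant on $\Cyl_{2r}$, and it is at least
$cr^{1/2}$ there. Hence
\[
 \fint_{\Cyl_{2r}}F^2\le Cr^{-d-3}\varepsilon^{1/q}=Cr^{2d+10}.
\]
Let $m=\sup_{\Cyl_{2r}}|w|$. The Lipschitz bound on $w$ shows that
$\fint_{\Cyl_{2r}}w^2\ge cm^2\min\{1,m/r\}^{d+2}$, so $m\le Cr^3$. Since $F$ is
bounded, we also have $\fint_{\Cyl_{2r}}F^{d+1}\le Cr^{d+1}$. Now \eqref{eq:lin} and the
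first bound in \eqref{eq:pointwise} give
$\fint_{\Cyl_r}|D^2w|^{\gamma_0}\le Cr^{\gamma_0}$. Multiplying by the weight of each
cylinder and summing, we find
\[
 \int_\Omega|D^2w|^{\gamma_0}\,d\nu\le Cr^{\gamma_0}.
\]
The second bound in \eqref{eq:pointwise} then gives
$\norm{\Gen w}_\nu^2\le C(\varepsilon^{1/q}+r^{1/4}+r^{\gamma_0})$. This is
\eqref{eq:Gw} with $\vartheta=\min\{\frac14,\gamma_0\}/(q(3d+13))$.
\end{proof}

\subsection{Equivalence of loss and error}
In this subsection the hypotheses of Theorem~\ref{thm:linear} hold, so
$u_K=u^\star$. Where $D^2w$ is small, the error equation is close to a linear equation
with continuous coefficients. We control the remaining set by a stopping-time argument
in the manner of Caffarelli \cite{Caf}.

Define
\[
 G(t,x,\Gamma)=\frac{\Ham_K(t,x,u^\star,Du^\star,D^2u^\star+2K\Gamma)
                     -\Ham_K[u^\star](t,x)}{2K},
\]
and set $G(t,\cdot)=G(T,\cdot)$ for $t>T$. This operator has ellipticity constants
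$\lambda,\Lambda$ and vanishes at $\Gamma=0$. It is uniformly continuous in $(t,x)$,
uniformly for bounded $\Gamma$. Since $K>\sup|\Dr[u^\star]|$, the clip is inactive in a
fixed neighborhood of $\Gamma=0$. On such a neighborhood, $G_\Gamma$ exists and is
uniformly continuous in all variables. For $w\in\mathcal B$ and $\eta>0$, write
\[
 f_0=\partial_tw+G(t,x,D^2w),\qquad e=|\partial_tw|^2+|D^2w|^2,\qquad
 e_\eta=|D^2w|^2\mathbf 1_{\{|D^2w|>\eta\}}.
\]
Because $|G-\frac12\tr\Gamma|\le1$, we have $|f_0|\le2$.

A \emph{cube} of side $r$ is a set $Q=[t,t+r^2)\times(x+[-r/2,r/2)^d)$ with $t\ge0$.
Put $\widehat Q=\Cyl_{4\sqrt d\,r}(t,x)$. Each cube splits into $2^{d+2}$ children $Q'$
of side $r/2$, and $\widehat{Q'}\subset\widehat Q$ for each child.

\begin{lemma}\label{lem:local}
For each $\eta\in(0,1)$ there is $\sigma\in(0,\eta)$ with the following property. For
each $\varepsilon>0$ there are $\delta,r_0\in(0,1)$ such that, for all
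$w\in\mathcal B$ and all cubes $Q$ of side $r$:
\begin{enumerate}
\item[(i)] if $r\le r_0$, $\fint_{\widehat Q}e\le2^{d+2}\sigma^2$ and
$\fint_{\widehat Q}f_0^2\le\delta$, then $\fint_Qe_\eta\le\varepsilon$;
\item[(ii)] if $r=r_0$ and $\fint_{\widehat Q}(f_0^2+w^2)\le\delta$, then
$\fint_{\widehat Q}e\le\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Choice of $\sigma$.}
Suppose $\fint_{\widehat Q}e\le2^{d+2}\sigma^2$ with $\sigma<1$. Rescale $\widehat Q$
parabolically to $\Cyl_4$, normalizing $w$ so that its time derivative and Hessian are
unchanged. The image of $Q$ lies in $\Cyl_1$. By the Poincar\'e inequality, we can
subtract an affine function of $x$ so that the resulting function $\phi$ satisfies
$\norm\phi_{L^2(\Cyl_4)}\le C\sigma$. Since $|\Gen\phi|\le1$, interior heat estimates
bound $\phi$ in $W^{1,2}_m(\Cyl_3)$ for every $m<\infty$, by constants depending only on
$d$ and $m$. In particular, $\phi$ obeys a fixed H\"older bound. Thus
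$\sup_{\Cyl_3}|\phi|$ tends to zero with $\sigma$, uniformly in $w$ and $Q$. Fix
$\sigma<\eta$ so that this supremum is at most the number $\sigma_0$ of
Section~\ref{sec:tools}(iii). The same $\sigma_0$ serves for all operators
$G(t,x,\cdot)$ and their locally uniform limits.

\emph{Proof of (i).}
If (i) fails for some $\varepsilon$ and all $\delta,r_0$, take counterexamples with
$\delta,r_0\to0$. Let $(t_k,x_k)$ be their base points and $\phi_k$ the rescaled
functions. Along a subsequence, $\phi_k\to\phi$ uniformly on $\Cyl_3$ and
$G(t_k,x_k,\cdot)\to\bar G$ locally uniformly. The functions
$\partial_t\phi_k+\bar G(D^2\phi_k)$ tend to zero in measure and are bounded in every
$L^m(\Cyl_3)$. They therefore tend to zero in $L^{d+1}(\Cyl_3)$.

Linearize $\bar G$ between $D^2\phi_k$ and $D^2\phi_l$, as in Lemma~\ref{lem:split},
and apply \eqref{eq:lin} to $\phi_k-\phi_l$. The Hessians are Cauchy in measure, so
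they converge to $D^2\phi$ in every $L^m(\Cyl_3)$. Hence $\phi$ solves
$\partial_t\phi+\bar G(D^2\phi)=0$ almost everywhere, and so in the viscosity sense. By
the choice of $\sigma$, we have $|D^2\phi|\le\eta/2$ on $\Cyl_1$. It follows that
\[
 \int_{\Cyl_1}|D^2\phi_k|^2\mathbf 1_{\{|D^2\phi_k|>\eta\}}
 \le4\int_{\Cyl_1}|D^2\phi_k-D^2\phi|^2\longrightarrow0,
\]
which is a contradiction.

\emph{Proof of (ii).}
Keep $r_0$ fixed, and note that decreasing $\delta$ preserves (i). Suppose that
$\fint_{\widehat Q}(f_0^2+w^2)\to0$ along a sequence of functions and cubes of side
$r_0$. After translation, $w\to0$ uniformly on $\widehat Q$ by the Lipschitz bound, and
$f_0\to0$ in $L^{d+1}(\widehat Q)$. By \eqref{eq:lin}, $D^2w\to0$ in measure. The
uniform $L^4$ bound upgrades this to convergence in $L^2(\widehat Q)$. Since
$|\partial_tw|\le|f_0|+C|D^2w|$, we get $\fint_{\widehat Q}e\to0$. So (ii) holds for
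small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The first inequality is \eqref{eq:efficiency}. For the second, take $\zeta,w,f$ from
Lemma~\ref{lem:split}. By \eqref{eq:split}, it suffices to show
$\norm w_{\X}\le C_*\norm f_\nu$.

Let $\rho$ be the density of $\mu_0$. It satisfies $\rho(x)\le e^{C_*|x-y|}\rho(y)$.
Hence $\mu_t$ is comparable to $\mu_0$, uniformly for $t\le T$. For $s\in[0,T]$, write
\[
 \langle\psi\rangle_s=\int_s^\infty\!\!\int_{\R^d}\psi\,\rho\,dx\,dt.
\]

\emph{The linear part.}
The matrix $A=G_\Gamma(t,x,0)$ is uniformly elliptic and uniformly continuous. Apply
the local $W^{1,2}_2$ estimate for $\partial_t+A:D^2$ \cite{Klect} on cylinders
$\Cyl_1\subset\Cyl_2$ covering $[s,\infty)\times\R^d$, and sum with the weight $\rho$.
Uniformly in $s$, this gives
\[
 \langle e\rangle_s\le C_*\bigl\langle|\partial_tw+A:D^2w|^2+w^2\bigr\rangle_s.
\]
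Let $\omega$ be the modulus of continuity of $G_\Gamma$. For small $\eta$,
\[
 |\partial_tw+A:D^2w|\le|f_0|+\omega(\eta)|D^2w|+Ce_\eta^{1/2}.
\]
Fix $\eta$ so small that the middle term can be absorbed. Then
\begin{equation}\label{eq:absorb}
 \langle e\rangle_s\le C_*\langle f_0^2+w^2+e_\eta\rangle_s.
\end{equation}

\emph{The large Hessians.}
Take $\sigma$ from Lemma~\ref{lem:local}. Let $\varepsilon>0$, with the corresponding
$\delta$ and $r_0$. Tile $[s,\infty)\times\R^d$ by cubes of side $r_0$. Among these cubes
and their descendants, select the maximal ones with $\fint_{\widehat Q}e>\sigma^2$. By
Lebesgue differentiation, $e\le\sigma^2<\eta^2$ almost everywhere outside the selected
cubes, so $e_\eta=0$ there. If a selected cube has side less than $r_0$, then its parent
was not selected, and so $\fint_{\widehat Q}e\le2^{d+2}\sigma^2$.

The weight $\rho$ is comparable to a constant on sets of bounded diameter. The Vitali
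covering lemma therefore gives
\begin{equation}\label{eq:vitali}
 \sum_Q\langle\mathbf 1_Q\rangle_s\le C_*\tau^{-1}\langle\psi\rangle_s
\end{equation}
for $\psi\ge0$ and any family of selected cubes with $\fint_{\widehat Q}\psi>\tau$. This
constant does not depend on $r_0$.

Consider first the selected cubes with $\fint_{\widehat Q}(f_0^2+w^2)\le\delta$. By
Lemma~\ref{lem:local}(ii) their sides are less than $r_0$, so
Lemma~\ref{lem:local}(i) gives $\fint_Qe_\eta\le\varepsilon$. We apply
\eqref{eq:vitali} to them with $\psi=e$ and $\tau=\sigma^2$.

On every other selected cube, $\fint_Qe_\eta\le C(r_0)$. For sides less than $r_0$ this
follows from the bound by the parent, and for side $r_0$ it follows from the local
Sobolev bound on $\mathcal B$. We apply \eqref{eq:vitali} to these cubes with
$\psi=f_0^2+w^2$ and $\tau=\delta$. Altogether,
\[
 \langle e_\eta\rangle_s\le C_*\varepsilon\sigma^{-2}\langle e\rangle_s
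       +C_*C(r_0)\delta^{-1}\langle f_0^2+w^2\rangle_s,
\]
where $C_*$ and $\sigma$ do not depend on $\varepsilon$. The quantity
$\langle e\rangle_s$ is finite. Fix $\varepsilon$ so small that the first term is
absorbed in \eqref{eq:absorb}. Since $|f_0|\le|f|+L(|w|+|Dw|)$, we obtain
\begin{equation}\label{eq:e}
 \langle e\rangle_s\le C_*\langle f^2+w^2+|Dw|^2\rangle_s,\qquad0\le s\le T.
\end{equation}

\emph{The lower-order terms.}
Put $y(s)=\norm{w(s)}_{H^1(\mu_0)}^2$, so that $y(T)=0$. Integration by parts gives
\[
 y'=2\int\partial_tw\,(w-\Delta w-Dw\cdot D\log\rho)\,\rho\,dx.
\]
As $D\log\rho$ is bounded, \eqref{eq:e} yields
$y(s)\le C_*\langle f^2\rangle_0+C_*\int_s^Ty$. Gronwall's lemma gives
$y\le C_*\langle f^2\rangle_0$. Inserting this into \eqref{eq:e} at $s=0$ completes the
proof.
\end{proof}

\subsection{Reconstruction and the grid bounds}
The quadratic residual measures all Hermite components of the next layer. The third
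component controls the variation of the Hessian across a time cell, which lets us build
a space--time function from the layers alone.

\begin{lemma}\label{lem:reconstruction}
There is $h_0>0$ such that, for $h\le h_0$, $K\ge1$ and every output $V$, some $v\in\X$
satisfies
\[
 \Loss_K(v)+\max_{i\le N}\norm{V_i-v(t_i)}_i^2
 +\sum_{i=1}^{N-1}\int_{t_{i-1}}^{t_i}\E|J^2v(t,X_t)-J^2V_i(X_i)|^2\,dt
 \le C\mathcal D.
\]
\end{lemma}
\begin{proof}
For $i<N$, put
\[
 U_i=P_hV_{i+1},\qquad\varphi_i=\frac{V_i-U_i}h,\qquad
 n_i=\Dr_K(t_i,\cdot,J^2V_i),\qquad\epsilon_i^2=h^{-2}\E|Z_i|^2.
\]
Conditionally on $X_i$, the Hermite expansion of $V_{i+1}(X_i+\Delta W_i)$ has the
coefficients $D^kU_i(X_i)/k!$. Orthogonality in \eqref{eq:Z} gives
\[
 h^2\epsilon_i^2=h^2\norm{\varphi_i-n_i}_i^2+h\norm{D(V_i-U_i)}_i^2
 +\frac{h^2}2\norm{D^2(V_i-U_i)}_i^2+\sum_{k\ge3}\frac{h^k}{k!}\norm{D^kU_i}_i^2.
\]
Since $|n_i|\le K$, it follows that
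\begin{equation}\label{eq:chaos}
 \norm{\varphi_i-n_i}_i\le\epsilon_i,\qquad
 \norm{J^2(V_i-U_i)}_i\le C(\epsilon_i+Kh),\qquad
 h\norm{D^3U_i}_i^2\le6\epsilon_i^2.
\end{equation}

Set $U_N=V_N$ and $\varphi_N=0$. For $1\le i\le N$, define
\[
 v(t)=P_{t_i-t}\bigl(U_i+(t_i-t)\varphi_i\bigr),\qquad t_{i-1}\le t\le t_i.
\]
The endpoint values are $U_i$ and $P_hV_i=U_{i-1}$, so the pieces match. On the $i$th
cell, $\Gen v=-P_{t_i-t}\varphi_i$. Thus $v$ is a heat potential with terminal value
$V_N$. By \eqref{eq:linear} and \eqref{eq:chaos}, it belongs to $\X$, and
\begin{equation}\label{eq:v-size}
 h\norm v_{\X}^2\le Ch\bigl(K^2+\Loss_{K,h}(V)\bigr)\le C\mathcal D.
\end{equation}
Also $\norm{V_i-v(t_i)}_i^2\le h^2(K+\epsilon_i)^2\le C\mathcal D$ for $i<N$.

Let $1\le i<N$ and $t\in(t_{i-1},t_i)$. Derivatives commute with the semigroup, so
\[
 J^2v(t,X_t)=\E\Bigl[J^2U_i(X_i)+\frac{t_i-t}hJ^2(V_i-U_i)(X_i)\Bigm|\mathcal F_t\Bigr].
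\]
By the Gaussian Poincar\'e inequality, the squared $L^2$ distance between
$J^2U_i(X_i)$ and its conditional expectation is at most $h\norm{DJ^2U_i}_i^2$. Hence
\eqref{eq:chaos} gives
\[
 d_i(t):=\E|J^2v(t,X_t)-J^2V_i(X_i)|^2
 \le C\bigl(\epsilon_i^2+K^2h^2+h\norm{J^2V_i}_i^2\bigr).
\]
We have $\norm{J^2V_i}_i^2\le2d_i(t)+2\norm{J^2v(t)}_{\mu_t}^2$. For $h\le h_0$, the
resulting multiple of $d_i(t)$ is absorbed on the left. Integration and
\eqref{eq:v-size} give $\sum_i\int_{t_{i-1}}^{t_i}d_i\,dt\le C\mathcal D$.

On the same cells,
\[
 \Res_K(v)(t,X_t)=\E\bigl[\Dr_K[v](t,X_t)-\varphi_i(X_i)\bigm|\mathcal F_t\bigr].
\]
Compare both terms with $n_i(X_i)$. Assumption~\ref{ass:main} and the independence of
$X_i-X_t$ from $\mathcal F_t$ show that
\[
 \norm{\Res_K(v)(t)}_{\mu_t}^2
 \le C\bigl[\epsilon_i^2+d_i(t)+h\bigl(1+\norm{J^2v(t)}_{\mu_t}^2\bigr)\bigr].
\]
On the last cell, $\Gen v=0$ and so $|\Res_K(v)|\le K$. Integrating in time and using
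$v(T)=V_N$ gives $\Loss_K(v)\le C\mathcal D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Take $v$ from Lemma~\ref{lem:reconstruction}. Theorem~\ref{thm:value} gives
\eqref{eq:grid-value}.

Under the further hypotheses, $u_K=u^\star$. For $1\le i<N$, compare $J^2V_i(X_i)$ with
$J^2u^\star(t_i,X_i)$ through $J^2v(t,X_t)$ and $J^2u^\star(t,X_t)$, and integrate over
$t\in(t_{i-1},t_i)$. This gives
\[
 h\sum_{i=1}^{N-1}\norm{J^2V_i-J^2u^\star(t_i)}_i^2
 \le C\mathcal D+C\norm{v-u^\star}_{\X}^2+C_*h^\gamma.
\]
For $i=0$, the identity $J^2U_0=P_hJ^2V_1$ and \eqref{eq:chaos} give
\[
 \norm{J^2V_0-J^2u^\star(0)}_0
 \le C(\epsilon_0+Kh)+\norm{J^2V_1-J^2u^\star(t_1)}_1+C_*h^{\gamma/2}.
\]
Now apply Theorem~\ref{thm:hessian} or Theorem~\ref{thm:linear} to $v$.
\end{proof}

\subsection{Neural attainability}
\begin{proof}[Proof of Theorem~\ref{thm:attain}]
For any finite measure on $\R^{d+1}$, one-hidden-layer tanh networks approximate a
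$C^2_b$ function together with its derivatives of order at most two, in $L^2$ of that
measure \cite[Theorem~4]{Hor}. Use the measure $\sum_i\delta_{t_i}\otimes\mu_{t_i}$, and
interpolate the layers polynomially in time. For fixed $h$ the loss is continuous under
this approximation. Hence $\Loss^*_{K,h}\le\Loss_{K,h}(V)$ whenever all layers of $V$ lie
in $C^2_b(\R^d)$.

(a) Put $n=\Dr_K[u_K]$. Let $\psi_\ell$ be a standard spatial mollifier supported in
$B_\ell$, with $\ell\le1$, and set
\[
 u^\ell=\psi_\ell*u_K=\Pot(\psi_\ell*n,\psi_\ell*g).
\]
The functions $n$, $g$ and $Dg$ are bounded, and $\nu$ and $\mu_T$ are absolutely
continuous. Dominated convergence and \eqref{eq:linear} give $u^\ell\to u_K$ in $\X$ as
$\ell\to0$. Since $|u_K|\le M$ and
$\partial_tu^\ell=-\frac12\Delta u^\ell-\psi_\ell*n$, estimate \eqref{eq:consistency}
applies to $u^\ell$ with $B=CK\ell^{-4}$. Together with \eqref{eq:efficiency}, it gives
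\begin{equation}\label{eq:attain}
 \Loss^*_{K,h}\le C\norm{u^\ell-u_K}_{\X}^2+CK^2\ell^{-8}h.
\end{equation}
Let $h\to0$ and then $\ell\to0$. This proves $\Loss^*_{K,h}\to0$. Consequently the upper
limit of the joint infimum of $\mathcal E$ is at most $1/K$ for every $K$, so this infimum
tends to zero. Now apply \eqref{eq:grid-value}.

(b) For $|y|\le1$, put $v^y(t,x)=u_K(t,x+y)$. This is a heat potential with bounded data,
so $\norm{v^y}_{\X}\le CK$. Assumption~\ref{ass:main}(b) gives
$|\Res_K(v^y)|\le L(1+|J^2v^y|)|y|$. As $g$ and $Dg$ are Lipschitz, we obtain
$\Loss_K(v^y)\le CK^2|y|^2$. Theorem~\ref{thm:hessian} then yields
$\norm{v^y-u_K}_{\X}\le CK|y|^\vartheta$. Averaging in $y$ gives
$\norm{u^\ell-u_K}_{\X}\le CK\ell^\vartheta$.

Taking $\ell=h^{1/(2\vartheta+8)}$ in \eqref{eq:attain}, we find
$\Loss^*_{K,h}\le CK^2h^\beta$. The stated outputs therefore have
$\mathcal D\le CK^2h^\beta$ and
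\[
 \mathcal E_{K,h}(V)\le C(K^{-1}+Kh^{\beta/q})\le Ch^{\beta/(2q)}.
\]

(c) Estimate \eqref{eq:consistency} applies to $u^\star$, because
$\partial_tu^\star=-\Ham[u^\star]$ is bounded and Lipschitz in $x$. Thus
$\Loss^*_{K,h}\le C_*h$ and $\mathcal D\le C_*h$. Apply \eqref{eq:grid-jet} with
$\vartheta=\gamma=1$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
The following examples show that neither threshold in \eqref{eq:q} can be lowered under
Assumption~\ref{ass:main}, and that the order of \eqref{eq:bias} is optimal. Take
$\mu_0=\delta_0$.

\begin{example}[The dimension threshold]
Let $v_r$ be as in Proposition~\ref{prop:failure}, where $\Lambda=\frac12$ and $q=d+2$ is
admissible. Put $v=mv_r$ with $m=cKr$. For a small fixed $c$ the clip is inactive on $v$.
By homogeneity,
\[
 \Loss_K(v)\le Cm^2r^d\le CK^{-d}m^{d+2}.
\]
It follows that
\[
 \norm{v(T/2)-u_K(T/2)}_{\mu_{T/2}}\ge c\,K^{1-2/(d+2)}\Loss_K(v)^{1/(d+2)},
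\]
while $\Loss_K(v)\to0$ as $r\to0$. So at $q=d+2$ the first term in \eqref{eq:value} is
attained up to a constant, including its dependence on $K$. The estimate fails for
$q<d+2$.
\end{example}

\begin{example}[The diffusivity threshold]
This is the translation effect studied in \cite{LZ,ZL}. Let $\Ham=\Lambda\tr\Gamma$ and
$g=0$. Fix $0<\tau<T$ and a nonzero function $\phi\ge0$ in
$C_c^\infty((T-\tau,T)\times B_1)$. Let $v_R$ solve
\[
 \partial_tv_R+\Lambda\Delta v_R=-\phi(t,x-Re_1),\qquad v_R(T)=0.
\]
Scale $\phi$ so that $|\Dr[v_R]|\le1$, a condition that does not depend on $R$. For
$R\ge1$, with constants depending on $\phi$ and $\tau$,
\[
 \Loss_K(v_R)\le Ce^{-(R-1)^2/(2T)},\qquad
 v_R(0,0)\ge ce^{-(R+1)^2/(4\Lambda(T-\tau))}.
\]
Let $R\to\infty$ and then $\tau\to0$. We see that \eqref{eq:value} fails for
$2\le q<2\Lambda$. The endpoint $q=2\Lambda\ge d+2$ is not decided here.
\end{example}

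\begin{example}[The clipping error]
Let $\Ham=0$ and $g(x)=\min\{|x_1|,1\}$, so that $u^\star=g$. For small $s$,
\[
 u_K(T-s,0)\ge P_sg(0)-Ks\ge c\sqrt s-Ks.
\]
The choice $\sqrt s=c/(2K)$ gives $\sup|u_K-u^\star|\ge c^2/(4K)$ for large $K$.
\end{example}

\section{Conclusions}
Clipping the driver turns the mean-square residual into an a posteriori error bound for
viscosity solutions under Assumption~\ref{ass:main}. The bound holds for arbitrary trial
functions and, with the quadratic stochastic residual, for arbitrary grid layers. Uniform
parabolicity adds Hessian control for the clipped solution. For the regular problems and
sampling laws of Theorem~\ref{thm:linear}, the loss is equivalent to the squared error.

For degenerate equations we prove convergence, but no a priori rate in $h$. For backward
regression, the bounds use the full local losses, and we do not show that successive local
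minimization makes their sum small. General sampling diffusions, finite-sample bounds and
the growth of the constants with the dimension remain to be studied.

\appendix
\section{Remaining proofs}
\subsection{Heat potentials}\label{app:linear}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The bound on $\norm{\zeta(t)}_{\mu_t}$ follows from Jensen's inequality. For the other
terms in \eqref{eq:linear}, density allows us to take $f$ and $\tau$ smooth and compactly
supported. By conditioning and translation, we may take $X_0=0$. It\^o's isometry for
$\zeta(t,X_t)$ bounds $\norm{D\zeta}_\nu$. The isometry for $DP_{T-t}\tau(X_t)$ bounds the
Hessian of the terminal part by $\norm{D\tau}_{\mu_T}$.

Now let $\tau=0$, and extend $f$ by zero after $T$. Let $f_k(t)$ and $\zeta_k(t)$ be the
Hermite components of degree $k$ of $f(t,\sqrt t\,\cdot)$ and $\zeta(t,\sqrt t\,\cdot)$,
with norms taken in the standard Gaussian measure. Mehler's formula gives
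\[
 t^{-1}\zeta_k(t)=\int_1^\infty r^{-k/2}f_k(rt)\,dr,\qquad
 \norm{D^2\zeta(t)}_{\mu_t}^2=\sum_{k\ge2}k(k-1)\norm{t^{-1}\zeta_k(t)}^2.
\]
By Minkowski's inequality, the map $f_k\mapsto t^{-1}\zeta_k$ has norm at most $2/(k-1)$ in
$L^2(dt)$. Hence $\norm{D^2\zeta}_\nu^2\le8\norm f_\nu^2$. The equation then bounds
$\partial_t\zeta$.

For the converse, first let $v$ be smooth with compact spatial support. It\^o's formula and
Gaussian integration by parts give, along $X$,
\[
 \frac d{dt}\E|Dv|^2=\E|D^2v|^2+2\E\bigl[\Gen v\,(Dv\cdot W_t/t-\Delta v)\bigr].
\]
Moreover, $\E(Dv\cdot W_t/t-\Delta v)^2=t^{-1}\E|Dv|^2+\E|D^2v|^2$. Integrating from $t$ to
$T$ and averaging over $t\in(T/2,T)$ bounds $\norm{Dv(T)}_{\mu_T}$ by the graph norm on
$(T/2,T)$. It\^o's formula for $v^2$ bounds $\norm{v(T)}_{\mu_T}$ in the same way, and the
formula for $v$ gives $v=\Pot(-\Gen v,v(T))$.

For $s>0$, the density of $\nu$ is locally bounded above and below on $[s,T]\times\R^d$.
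Cutoff and mollification therefore approximate any $v\in\X$ by such smooth functions in
the graph norm on $(s,T)$. Both assertions pass to the limit, and $s$ is arbitrary.
\end{proof}

\subsection{The clipped solution}\label{app:clipped}
\begin{proof}[Proof of Proposition~\ref{prop:clipped}]
The inequalities $-K\le\Gen u_K\le K$ hold in the viscosity sense. Since $\Gen$ has
constant coefficients, they also hold in distributions. Uniqueness for bounded solutions of
the heat equation gives $u_K=\Pot(n,g)$ with $|n|\le K$. Thus $u_K\in\X$, and
$u_K\in W^{1,2}_{m,\mathrm{loc}}$ for all $m<\infty$. The clipped equation then holds almost
everywhere, so $n=\Dr_K[u_K]$. If $u^\star$ is classical with $|\Gen u^\star|\le K$, then it
solves the clipped equation and hence equals $u_K$.

To prove \eqref{eq:bias}, we double the variables with a penalty so weak that the clip is
never reached. Let $(u_1,u_2)$ be $(u^\star,u_K)$ or $(u_K,u^\star)$. Put
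$E(t)=e^{\kappa(T-t)}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For
$\varepsilon,\delta\in(0,1]$, let
\[
 m=\max_{0<t\le T;\ x,y}\Bigl\{\frac{u_1(t,x)-u_2(t,y)}{E(t)}
       -\frac{|x-y|^2}{2\varepsilon}-\delta\Bigl(\langle x\rangle+\frac1t\Bigr)\Bigr\}.
\]
Suppose $m>L^2\varepsilon/2$. Since $g$ is $L$-Lipschitz, the maximum is attained at some
$t<T$. Put
\[
 \psi=m+\frac{|x-y|^2}{2\varepsilon}+\delta\Bigl(\langle x\rangle+\frac1t\Bigr).
\]
Then $u_1-u_2-E\psi$ attains its maximum, zero, at the same point. There
$\partial_t(E\psi)\le-\kappa E\psi$. Set $\alpha=E/\varepsilon$ and $p=\alpha(x-y)$. The
parabolic theorem on sums \cite[Theorem~8.3]{CIL} gives a limiting superjet $(\tau_1,j_1)$
of $u_1$ and a limiting subjet $(\tau_2,j_2)$ of $u_2$, with
$\tau_1-\tau_2\le-\kappa E\psi$ and
\[
 j_1=\bigl(u_1,\ p+E\delta D\langle x\rangle,\ \Gamma_1+E\delta D^2\langle x\rangle\bigr),
 \qquad j_2=(u_2,\ p,\ \Gamma_2).
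\]
The matrices $\Gamma_1,\Gamma_2$ satisfy \eqref{eq:matrix}. In particular, their operator
norms are at most $3\alpha$. Also $\alpha|x-y|^2\le2E\psi\le4M$. Therefore
\[
 |\Dr(t,x,j_1)|+|\Dr(t,y,j_2)|\le C_1/\varepsilon,
\]
where $C_1$ depends only on $\kappa$ and the data.

Take $\varepsilon=C_1/K$. We may assume $K\ge C_1$, since otherwise \eqref{eq:bias} follows
from $|u_K|,|u^\star|\le M$. Then $\Ham_K=\Ham$ at both jets. The two viscosity inequalities
and Assumption~\ref{ass:main} give
\[
 \kappa E\psi\le\Ham(t,x,j_1)-\Ham(t,y,j_2)
 \le LE\psi+CE\delta+L\alpha|x-y|^2+L(1+M)|x-y|.
\]
We have $\delta\le\psi$, $\alpha|x-y|^2\le2E\psi$ and
$|x-y|\le|x-y|^2/(2\varepsilon)+\varepsilon/2\le\psi$. The right side is thus at most
$C_2E\psi$, with $C_2$ independent of $\kappa$. The choice $\kappa=C_2+1$ gives a
contradiction.

Hence $m\le L^2\varepsilon/2$. Taking $x=y$ and letting $\delta\downarrow0$ shows that
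$u_1-u_2\le e^{\kappa T}L^2C_1/(2K)$, for both choices of $(u_1,u_2)$.
\end{proof}

\end{document}
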